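# Logarithmic weights and asymptotic complementarity in subanalytic semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For finitely many analytic constraints, an approximate Karush-Kuhn-Tucker (AKKT) sequence is *complementary* (CAKKT) as soon as its multipliers agree in sign with the constraints. This work shows that the statement fails for a continuum of constraints, and finds a substitute for sign agreement. The constraints are $C^1$ and subanalytic, and are indexed by the closure of a bounded subanalytic Lipschitz domain of $\mathbb R^d$. The multipliers are functions of the constraint values, times densities whose logarithms are uniformly Lipschitz. Such multipliers obey a weighted complementarity identity whose weights are, up to bounded errors, logarithms of the constraint values. Hence, without constraint qualifications, AKKT sequences are CAKKT for exterior penalties of any fixed positive order, convex penalties included, and for barriers of fixed order greater than $d$. Examples with polynomial constraints show failure for Hölder densities, for penalties without positive order, and for barriers of order less than $d$. A by-product is a Łojasiewicz inequality at the zeros of integral penalties that need not be definable in any o-minimal structure.

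**Keywords:** Semi-infinite programming, Sequential optimality conditions, Subanalytic functions, Łojasiewicz inequality

**AMS Classification:** 90C34, 90C46, 32B20

# 1 Introduction

The purpose of this work is to find out when approximate stationarity forces approximate complementarity in problems with infinitely many constraints.

Sequential optimality conditions describe the limit points of algorithms when Lagrange multipliers may not exist. The basic ones are the approximate Karush-Kuhn-Tucker (AKKT) conditions [2]. Their complementary version (CAKKT) [3] also asks that each product of a multiplier by its constraint tend to zero.

Prado, Santos and Simões [19] explained why many methods meet this extra requirement without enforcing it. By desingularizing finitely many analytic constraints, they proved that a positively weighted sum of the products tends to zero along a subsequence of any AKKT sequence. If the products have a common sign, each one must tend to zero.

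Does this mechanism survive a continuum of constraints $c(x,t)\le0$, $t\in T$? Integral penalty methods for such problems (see, e.g., [4]) still produce products with a common sign. However, the functions $c(\cdot,t)$ cannot in general be desingularized simultaneously, and the set of violated indices may move and shrink as $x$ varies.

Sign agreement turns out to be insufficient. We give a polynomial problem in which local minimizers of a quadratic penalty, integrated against a fixed positive Hölder density, converge to a feasible point that is not CAKKT. Our main theorem shows that this cannot happen with a Lipschitz density. For subanalytic problems, it covers multipliers $w(t)\psi(c(x,t))$ in which $\log w$ is Lipschitz and $\psi$ satisfies a growth condition. Both functions may change at each iteration, provided that the Lipschitz and growth constants do not, and neither has to be subanalytic.

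Sequential conditions with infinitely many constraints have been studied in Banach spaces [6, 13] and in continuous time [17]. The established route to CAKKT for penalty methods passes through a Łojasiewicz-type inequality for the infeasibility measure [3]. For integral functions, such inequalities are known in two settings.

- If the integrand and the density are subanalytic, the integral is definable in an o-minimal structure [7, 8], so Kurdyka's theorem [14] applies. See [5] for the use of this definability in optimization, and [11, 12] for piecewise polynomial data.
- If the integrand is analytic, so is its integral against any compactly supported probability measure [9]. This excludes the usual penalties for inequalities.

Neither setting contains the quadratic penalty for inequalities with a Lipschitz density, or arbitrary convex penalties. To our knowledge, the results below are the first for these cases.

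The proof rests on the preparation theorem of Parusiński [18] and Lion and Rolin [15]. The idea of lifting a vector field by interpolation between the walls of a cell comes from Lipschitz geometry [18, 22]. The field constructed here differentiates each given function $g$ into approximately $g\log(1/|g|)$, and its divergence in $t$ is bounded from below.

Section 2 fixes the problem, and Section 3 states the main result. Section 4 proves it and discusses its tightness. Section 5 applies it to algorithms, and Section 6 concludes.

**Notation**

- $s_+=\max\{s,0\}$, $\log_+s=(\log s)_+$ and $0\log0=0$.
- $I_p=\{1,\dots,p\}$, and $\mathbf 1_A$ is the indicator function of $A$.
- $\|\cdot\|$ is the Euclidean norm, and $a\cdot b$ is the inner product.
- An integral with no stated domain is a Lebesgue integral over $T$.
- *Subanalytic* means globally subanalytic.
- $C$ denotes a positive constant that may change from line to line.

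# 2 Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x,t)\le0\ \text{ for all } t\in T,\ i\in I_p. \tag{1}$$

An equality is written as two inequalities. The following hypothesis is in force throughout.

**Assumption A.** *The function $f$ is $C^1$. The set $T$ is the closure of a bounded subanalytic Lipschitz domain of $\mathbb R^d$, $d\ge1$. Each $c_i$ is $C^1$ near $\mathbb R^n\times T$, and is subanalytic on $X\times T$ for every closed ball $X$.*

It holds, for instance, when $f$ is $C^1$, the constraints are analytic, and $T$ is a box or a ball.

A *multiplier* is a tuple $\mu=(\mu_1,\dots,\mu_p)$ of nonnegative integrable functions on $T$. We set

$$G(x,\mu)=\sum_{i}\int\mu_i\nabla_xc_i(x,t)\,dt,\qquad S(x,\mu)=\sum_{i}\int\mu_i|c_i(x,t)|\,dt, \tag{2}$$

and measure infeasibility by $r(x)=\max_{i\in I_p,\,t\in T}c_i(x,t)_+$.

**Definition 2.1.** *Let $x^k\to x^*$, with $x^*$ feasible, and let $\mu^k$ be multipliers such that*

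$$\nabla f(x^k)+G(x^k,\mu^k)\to0. \tag{3}$$

*We call $\{x^k\}$ an AKKT sequence with multipliers $\{\mu^k\}$ if*

$$\int_{\{t\,:\,c_i(x^k,t)\le-\delta\}}\mu_i^k\,dt\to0\quad\text{for all }\delta>0,\ i\in I_p. \tag{4}$$

*We call it a CAKKT sequence with these multipliers, and $x^*$ a CAKKT point, if $S(x^k,\mu^k)\to0$.*

For constraints independent of $t$, these are the conditions of [2, 3]. CAKKT implies AKKT by Markov's inequality.

Every local minimizer $x^*$ is a CAKKT point, by the argument of [3]. Indeed, minimize $f(x)+\|x-x^*\|^2+\frac k2\sum_i\int (c_i)_+^2$ over a small ball around $x^*$. The minimizers tend to $x^*$ and the penalty term tends to zero. For $\mu_i^k=k(c_i)_+$, that term equals $S/2$.

The sign agreement of [19] becomes

$$\mu_i(t)\,c_i(x,t)\ge0\quad\text{for all }t\in T,\ i\in I_p, \tag{5}$$

with the opposite inequality for feasible methods. Examples 4.1–4.3 show that neither version makes an AKKT sequence complementary.

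# 3 Level multipliers and the main result

Penalty and barrier methods do more than respect signs. Apart from a density, they assign equal multipliers to equal constraint values.

**Definition 3.1.** *Let $x\in\mathbb R^n$ and $L\ge0$. A* level multiplier *at $x$, with constant $L$, has the form*

$$\mu_i(t)=w_i(t)\,\psi_i(c_i(x,t)),\qquad i\in I_p. \tag{6}$$

*Here $w_i>0$, $\log w_i$ is $L$-Lipschitz on $T$, and $\psi_i$ is nonnegative, Borel and locally bounded. The multiplier must be of one of two types:*

- exterior*: every $\psi_i$ is defined on $\mathbb R$ and vanishes on $(-\infty,0)$;*
- interior*: every $c_i(x,\cdot)$ is negative on $T$, and every $\psi_i$ is defined on $(-\infty,0)$ and integrable near $-\infty$.*

*Put $\Psi_i(s)=\int_{-\infty}^s\psi_i$. The multiplier has* order *$\kappa>0$ if*

$$\kappa\,\Psi_i(s)\le|s|\,\psi_i(s)\quad\text{on the domain of }\psi_i,\text{ for all }i\in I_p. \tag{7}$$

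Condition (7) is of Ambrosetti-Rabinowitz type [1]. Every convex penalty that vanishes on $(-\infty,0]$ has order $1$. The barrier $|s|^{-\kappa}$ has order $\kappa$.

**Remark 3.1.** Suppose that the constraints and multipliers do not depend on $t$. A multiplier satisfying (5) is then exterior of order $1$: take $\psi_i=\mu_i\mathbf 1_{[0,\infty)}$. At a strictly feasible point, every multiplier is interior of any order: take $\psi_i(s)=\mu_i|c_i(x)/s|^{\kappa+1}$. Thus the next theorem contains the conclusions of [19] for exact sign agreement and for strictly feasible sequences.

**Theorem 3.1 (Main Theorem).** *Under Assumption A, let $\{x^k\}$ be an AKKT sequence with multipliers $\{\mu^k\}$. Suppose that $\mu^k$ is a level multiplier at $x^k$, with constant $L$ and order $\kappa$ independent of $k$. If*

(a) *all $\mu^k$ are exterior and $\kappa>0$, or*

(b) *all $\mu^k$ are interior and $\kappa>d$,*

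*then $\{x^k\}$ is a CAKKT sequence with the same multipliers.*

In the exterior case there are estimates that hold uniformly over the penalties and densities.

**Theorem 3.2.** *Under Assumption A, fix $\kappa>0$ and $L\ge0$. Below, $\mu$ is any exterior level multiplier at $x$ with constant $L$ and order $\kappa$.*

(a) *For each feasible $x^*$ and each $\epsilon>0$, there is a neighborhood of $x^*$ on which*
$$S(x,\mu)\le(1+\epsilon)\,\|x-x^*\|\,\|G(x,\mu)\|.$$

(b) *For each closed ball $X$, there are $\vartheta\in(0,1)$ and $r_0>0$ such that*
$$S(x,\mu)\le r(x)^{\vartheta}\,\|G(x,\mu)\|\quad\text{whenever }x\in X\text{ and }r(x)\le r_0.$$

# 4 Subanalytic functions, logarithmic weights and the proof of the main result

Subanalytic sets form a polynomially bounded o-minimal structure [10]. In particular, infima and suprema over subanalytic families are subanalytic where finite. Moreover, a subanalytic function of $\epsilon>0$ is bounded by a power of $1/\epsilon$ near zero.

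We also use the preparation theorem [15, 18], in the form given in [7, Thm. 2.4].

**Preparation theorem.** *Let $\mathcal F$ be a finite family of subanalytic functions on a bounded subanalytic set $Z\subset\mathbb R^{m}\times\mathbb R$. Then $Z$ has a finite partition into graphs $\{y=\xi(z)\}$ and bands $\{\xi(z)<y<\eta(z)\}$ over subanalytic bases, with the following property. For each band there is a function $\theta$ on its base, whose graph misses the band, such that every $g\in\mathcal F$ has on the band the form*

$$g=a(z)\,|y-\theta(z)|^{q}\,U(\varphi),\qquad \varphi_l=b_l(z)\,|y-\theta(z)|^{q_l}. \tag{8}$$

*The functions $\xi,\eta,\theta,a,b_l$ are subanalytic, and the exponents are rational. The map $\varphi=(\varphi_l)$ has finitely many components and is bounded. The function $U$ is analytic and nonzero near the closure of the range of $\varphi$.*

The next result takes the place of the weighted sum in [19, Thm. 4.1]. It refers to an auxiliary point $\bar x$, which will be either the limit $x^*$ or a well-chosen point near $x$.

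**Theorem 4.1.** *Under Assumption A, let $X$ be a closed ball. There are a subanalytic function $\Gamma:X\to[3,\infty)$ and constants $C_\tau$, $\tau\in(0,1)$, with the following property. Given $\bar x,x\in X$, write $K=\log\Gamma(\bar x)$ and $\varrho=\|x-\bar x\|$. Then there exist $e\in\mathbb R^n$ and measurable functions $v:T\to\mathbb R^d$ and $\omega,\nu_1,\dots,\nu_p:T\to\mathbb R$ such that:*

(i) $\|e\|\le\varrho\,(|\log\varrho|+K)$ *and* $\|v\|\le K$;

(ii) $\nabla_xc_i\cdot e+\nabla_tc_i\cdot v=\nu_ic_i$ *on $\{x\}\times T$, and $\big|\nu_i-\log(1/|c_i|)\big|\le K$ where $c_i\ne0$;*

(iii) $\omega\ge-K$ *and* $\int\exp(\tau\omega)\le C_\tau\Gamma(\bar x)$ *for all $\tau\in(0,1)$;*

(iv) $\int(\nabla\phi\cdot v+\phi\,\omega)=0$ *for every Lipschitz function $\phi$ on $T$.*

*Moreover, every level multiplier at $x$ satisfies, with $\phi_i=w_i\Psi_i(c_i(x,\cdot))$,*

$$e\cdot G(x,\mu)=\sum_i\int\nu_i\,\mu_ic_i+\sum_i\int\phi_i\,\big(\omega+v\cdot\nabla\log w_i\big). \tag{9}$$

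*Proof.* We proceed in five stages. The first two build cells and a rule for lifting tangent vectors. The third proves (i)–(iii), the fourth proves (iv), and the last derives (9).

**Stage 1: cells.** Take $R\ge1$ with $X\times T\subset[-R,R]^{n+d}$, and let $Z_m=X\times[-R,R]^m$ for $0\le m\le n+d$. Points of $Z_{n+d}$ are written $(\bar x,x,t)$. Let $\mathcal F_{n+d}$ consist of

- $\mathbf 1_{X\times T}(x,t)$;
- the functions $c_i$, restricted to $X\times T$ and extended by zero;
- the functions $x_j-\bar x_j$ and $t_j+2R$.

Given $\mathcal F_m$, apply the preparation theorem in the last variable of $Z_m$. Let $\mathcal F_{m-1}$ collect the following functions, each extended by zero outside the base of its piece:

- for every piece, the indicator of its base;
- for a graph, $\xi$ and the functions $g(z,\xi(z))$, $g\in\mathcal F_m$;
- for a band, $\theta$, $\xi-\theta$, $\eta-\theta$, $\eta-\xi$, and all coefficients $a,b_l$ in (8).

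In Stages 2 and 3, the constants depend only on these finitely many data and on $\tau$.

Now fix $\bar x$. The only cell of level $0$ is $\{\bar x\}$. A cell of level $m$ is a nonempty intersection of a piece of $Z_m$ with $B\times\mathbb R$, where $B$ is a cell of level $m-1$.

By induction and (8), such a cell is a graph or a band over all of $B$, and is a connected analytic manifold. On it, each member of $\mathcal F_m$ is analytic and is either identically zero or nowhere zero. The number of cells is bounded independently of $\bar x$.

Let $\zeta$ be tangent at $z$ to a cell of level $m$, and let $D_\zeta$ denote differentiation along $\zeta$. The *defect* of a nonvanishing function $g$ is

$$\delta_g=\frac{D_\zeta g}{g(z)}+\log|g(z)|.$$

Note that $\delta_{-g}=\delta_g$, $\delta_{gh}=\delta_g+\delta_h$ and $\delta_{|g|^q}=q\delta_g$. Put $\Delta(\zeta)=1+\max|\delta_g|$, where $g$ runs over the members of $\mathcal F_m$ that do not vanish on the cell.

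**Stage 2: lifting.** Let $A$ be a cell over $B$, let $(z,y)\in A$, and let $\zeta$ be tangent to $B$ at $z$. Write $\Delta=\Delta(\zeta)$. We define a number $V$, smooth in $(z,\zeta,y)$, such that $(\zeta,V)$ is tangent to $A$ and

$$\Delta(\zeta,V)\le C\Delta. \tag{10}$$

For a graph, take $V=D_\zeta\xi$. The defect of $g$ is then that of $g(z,\xi(z))$, so (10) holds.

For a band, we have $y=\theta+\sigma u$, with a fixed sign $\sigma$ and $\alpha<u<\beta$. Here $\{\alpha,\beta\}=\{|\xi-\theta|,|\eta-\theta|\}$. Let $\gamma=\beta-\alpha=\eta-\xi$. If $\alpha\equiv0$, put $\delta_\alpha:=\delta_\beta$. Define

$$\delta(u)=\delta_\alpha+(\delta_\beta-\delta_\alpha)\frac{u-\alpha}{\gamma},\qquad V=D_\zeta\theta+\sigma u\,\big(\delta(u)-\log u\big). \tag{11}$$

Along $(\zeta,V)$, the function $u$ has defect $\delta(u)$, and $|\delta(u)|\le\Delta$. Each $\varphi_l$ in (8) that is not identically zero therefore has derivative

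$$\varphi_l\,\big(\delta_{b_l}+q_l\delta(u)-\log|\varphi_l|\big)=O(\Delta),$$

because $\varphi_l$ is bounded. Since $U$, $1/U$ and $\nabla U$ are bounded on the range of $\varphi$, the defect of $U(\varphi)$ is $O(\Delta)$. Adding the defects of the factors in (8) proves (10).

We need two further facts about bands. The first is the estimate

$$-C\Delta\ \le\ \partial_yV\ \le\ C\Delta+\log\frac1{\min\{y-\xi,\ \eta-y\}}. \tag{12}$$

From (11),

$$\partial_yV=\log\frac1u-1+\delta(u)+\frac u\gamma(\delta_\beta-\delta_\alpha).$$

If $u\le\gamma$, this equals $\log(1/u)+O(\Delta)$.

If $u>\gamma$, then $\alpha>0$ and $u<\beta<2u$. Differentiating $\gamma=\beta-\alpha$ along $\zeta$ gives

$$\gamma(\delta_\gamma-\log\gamma)=\beta(\delta_\beta-\log\beta)-\alpha(\delta_\alpha-\log\alpha),$$

which rearranges to

$$\frac\beta\gamma(\delta_\beta-\delta_\alpha)=\log\frac\beta\gamma+\delta_\gamma-\delta_\alpha+\frac\alpha\gamma\log\Big(1+\frac\gamma\alpha\Big)=\log\frac\beta\gamma+O(\Delta).$$

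Multiply by $u/\beta$, and note that $0\le(1-u/\beta)\log(\beta/\gamma)\le(\gamma/\beta)\log(\beta/\gamma)\le1$. It follows that $\partial_yV=\log(1/\gamma)+O(\Delta)$.

In both cases, $\partial_yV=-\log\min\{u,\gamma\}+O(\Delta)$. This yields (12), because

$$\min\{y-\xi,\eta-y\}\le u-\alpha\le\min\{u,\gamma\}\le2R.$$

The second fact concerns a smooth curve $z(s)$ in $B$, $s\in[0,s_0]$, with $\zeta=z'(s)$. *Every solution of $y'=V$ that meets the band exists on $[0,s_0]$ and stays in the band.*

Indeed, the equation reads $(\log u)'=\delta(u)-\log u$. Its right-hand side is smooth in $(s,\log u)\in[0,s_0]\times\mathbb R$. The function $\log\beta(z(s))$ is a solution. If $\alpha>0$, so is $\log\alpha(z(s))$, and uniqueness traps the solution between the two. If $\alpha\equiv0$, the equation is linear in $\log u$, so the solution is global and stays below $\log\beta$.

**Stage 3: the vector field.** Let $\Gamma_0(\bar x)$ be the maximum of $3$ and of the numbers $|g(\bar x)|^{\pm1}$, for $g\in\mathcal F_0$ with $g(\bar x)\ne0$. This function is subanalytic, and the zero vector at level $0$ has $\Delta\le2\log\Gamma_0(\bar x)$.

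For $t\in T$, lift the zero vector $n+d$ times to the point $(\bar x,x,t)$. The first $n$ lifts give a vector $e$ independent of $t$. The others give $v(t)$, where $v_j$ depends only on $t_1,\dots,t_j$. By (10), $\Delta\le C\log\Gamma_0(\bar x)$ at every level.

Take $\Gamma=\Gamma_0^{m_0}$, with the integer $m_0$ large enough to absorb the constants below. The defect of $c_i$ gives (ii). On a cell where $c_i$ vanishes, its tangential derivatives vanish too, and we set $\nu_i=0$.

The defects of $t_j+2R\in[R,3R]$ give $\|v\|\le K$. If $x_j=\bar x_j$, then $e_j=0$. Otherwise, with $\varrho_j=|x_j-\bar x_j|$,

$$|e_j|\le\varrho_j\big(|\log\varrho|+C\log\Gamma_0(\bar x)\big)+\varrho_j\log(\varrho/\varrho_j).$$

The last term is at most $\varrho$, and (i) follows.

Let $B$ now be the cell of level $n$ containing $(\bar x,x)$. Call a cell *full* if it lies in $\{\bar x\}\times X\times T$ and arises from $B$ by $d$ successive bands. Since $\mathbf 1_{X\times T}$ is constant on cells, $B\subset\{\bar x\}\times X$. Over each point of $B$, the fibers of the full cells are disjoint open sets that cover $T$ up to a null set.

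Set $\omega=\operatorname{div}_tv$ on these fibers and $\omega=0$ elsewhere. Each $\partial_{t_j}v_j$ is a derivative $\partial_yV$ as in (12). Hence

$$-K\le\omega\le K+\sum_{j=1}^d\log\frac1{\min\{t_j-\xi_j,\ \eta_j-t_j\}},$$

where the walls $\xi_j,\eta_j$ do not depend on $t_j,\dots,t_d$. Integrating successively in $t_d,\dots,t_1$ bounds the integral of $\exp(\tau\omega)$ over one fiber by $\exp(\tau K)\,(2R/(1-\tau))^d$. This proves (iii).

**Stage 4: integration by parts.** Choose a smooth curve $(\bar x,x(s))$ in $B$, $s\in[0,s_0]$, with $x(0)=x$ and $x'(0)=e$. Lifting its velocity gives fields $v_s$ and divergences $\omega_s$ on $T$, with $v_0=v$ and $\omega_0=\omega$. The quantity $\Delta$ is bounded along the curve. By the estimates of Stage 3, $v_s$ is bounded in $L^\infty(T)$ and $\omega_s$ in $L^2(T)$, uniformly in $s$.

Let $A_s$ be the fiber of a full cell over $x(s)$. Apply the last fact of Stage 2 to $t_1,\dots,t_d$ in turn. It shows that $t'=v_s(t)$ has a flow $\Theta_s$, which is a diffeomorphism from $A_0$ onto $A_s$. Its Jacobian satisfies $\partial_sJ_s=(\omega_s\circ\Theta_s)J_s$. Thus, for $\phi\in C^1(\mathbb R^d)$,

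$$\partial_s\big[(\phi\circ\Theta_s)J_s\big]=\big[(\nabla\phi\cdot v_s+\phi\,\omega_s)\circ\Theta_s\big]J_s.$$

Integrate over $[0,s_1]\times A_0$. The uniform bounds justify Fubini's theorem, and we obtain

$$\int_{A_{s_1}}\phi-\int_{A_0}\phi=\int_0^{s_1}\!\!\int_{A_s}(\nabla\phi\cdot v_s+\phi\,\omega_s)\,dt\,ds.$$

When we sum over the full cells, the left-hand side becomes $\int\phi-\int\phi=0$. So the function $F(s)=\int(\nabla\phi\cdot v_s+\phi\,\omega_s)$ has zero integral on every interval $[0,s_1]\subset[0,s_0]$.

A point of $A_0$ lies in $A_s$ for small $s$. Hence $v_s\to v$ and $\omega_s\to\omega$ almost everywhere as $s\to0$. By the $L^2$ bound and Vitali's theorem, $F$ is continuous at $0$. Therefore $F(0)=0$.

For Lipschitz $\phi$, extend it to $\mathbb R^d$ and mollify. The gradients converge boundedly almost everywhere, and (iv) follows.

**Stage 5: the identity.** The function $\phi_i$ is Lipschitz on $T$, and

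$$\nabla\phi_i=\mu_i\nabla_tc_i+\phi_i\nabla\log w_i\quad\text{almost everywhere}. \tag{13}$$

To justify this chain rule, note that $\Psi_i'=\psi_i$ outside a null set. The preimage of that set is null within $\{\nabla_tc_i\ne0\}$. Where $\nabla_tc_i=0$, the composition $\Psi_i(c_i)$ has zero gradient, because $\Psi_i$ is locally Lipschitz.

Multiply (ii) by $\mu_i$, integrate, and eliminate $\int\mu_i\nabla_tc_i\cdot v$ using (13) and (iv). Summing over $i$ gives (9). ∎

**Remark 4.1.** For constraints independent of $t$, item (ii) gives $\sum_i\nu_i\mu_ic_i=e\cdot\sum_i\mu_i\nabla c_i$ for arbitrary real $\mu_i$. With $\bar x=x^*$, the weighted sum therefore tends to zero along a whole AKKT sequence, for weights $\nu_i^k=\log(1/|c_i(x^k)|)+O(1)$. Unlike the weights of [19], these are unbounded but can be read off the iterates. Related linear relations for finitely many complex analytic functions occur in the theory of Bernstein-Sato slopes [16, 20].

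***Proof of Theorem 3.2.*** If $r(x)=0$, then $S=0$, so let $r=r(x)>0$. Wherever $\mu_ic_i\ne0$, we have $0<c_i\le r$ and hence $\nu_i\ge\log(1/r)-K$. Since $\phi_i\ge0$, identity (9) gives

$$\Big(\log\frac1r-K\Big)S\le\|e\|\,\|G\|+K(1+L)\sum_i\int\phi_i. \tag{14}$$

The order has not been used so far. By (7), $\sum_i\int\phi_i\le S/\kappa$. With $M=1+(1+L)/\kappa$, we get

$$\Big(\log\frac1r-MK\Big)S\le\varrho\,(|\log\varrho|+K)\,\|G\|. \tag{15}$$

For (a), center $X$ at $x^*$ and take $\bar x=x^*$. Then $K$ is fixed and $r\le C\varrho$. For small $\varrho$,

$$S\le\frac{\log(1/\varrho)+K}{\log(1/\varrho)-\log C-MK}\ \varrho\,\|G\|,$$

and the fraction tends to $1$ as $\varrho\to0$.

For (b), consider the subanalytic function

$$\Lambda(\epsilon)=\sup_{x\in X}\ \inf\{\Gamma(\bar x):\bar x\in X,\ \|\bar x-x\|\le\epsilon\}.$$

It is finite, because $X$ has a finite $\epsilon$-net. Hence there is an integer $N\ge1$ with $\Lambda(\epsilon)<\epsilon^{-N}$ for small $\epsilon$.

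Put $\vartheta=1/(MN+N+1)$ and $\epsilon=r^\vartheta$. For small $r$, we may choose $\bar x$ with $\varrho\le\epsilon$ and $K\le N\log(1/\epsilon)$. Since $\varrho\log(1/\varrho)$ increases near zero, (15) yields

$$(N+1)\log(1/\epsilon)\,S\le\epsilon\,(N+1)\log(1/\epsilon)\,\|G\|.$$

This is the assertion. ∎

***Proof of Theorem 3.1.*** By (3), $G(x^k,\mu^k)$ is bounded. Case (a) therefore follows from Theorem 3.2(a).

In case (b), the two sums in (9) compete, and we need an upper bound for $\int\phi_i\omega$. Center $X$ at $x^*$, take $\bar x=x^*$, and fix $\tau\in(d/\kappa,1)$. The constants below do not depend on $k$.

Fix $i$ and a large $k$, drop these indices, and write $g=-c(x,\cdot)>0$. By (7), $\kappa\phi\le\mu g$. Let $H=\|\phi g\|_{W^{1,1}(T)}$. Since $g$ and $\nabla g$ are bounded, (13) gives

$$H\le C\int\mu g.$$

Suppose $H>0$. The inequality $ab\le a\log a+\exp b$ holds for $a\ge0$ and $b\in\mathbb R$. Apply it with $a=\phi/H$ and $b=\tau\omega$. By (iii),

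$$\tau\int\phi\,\omega\le d\int\phi\log\frac1g+\int\phi\log\frac{\phi g^d}{H}+CH.$$

For $d\ge2$, use $\log s\le(d-1)s^{1/(d-1)}$ and the Sobolev embedding $W^{1,1}(T)\subset L^{d/(d-1)}(T)$:

$$\int\phi\log\frac{\phi g^d}H\le(d-1)\,H^{-1/(d-1)}\int(\phi g)^{d/(d-1)}\le CH.$$

For $d=1$, the embedding into $L^\infty(T)$ gives $\phi g\le CH$, so the same integral is at most $C\int\phi$. In either case,

$$\int\phi\,\omega\le\frac d{\tau\kappa}\int\mu g\log_+\frac1g+C\int\mu g. \tag{16}$$

If $H=0$, then $\phi=0$ and (16) is trivial.

The remaining terms of (9) satisfy

$$\int\phi\,v\cdot\nabla\log w\le C\int\mu g,\qquad\int\nu\mu c\le-\int\mu g\log_+\frac1g+C\int\mu g.$$

Let $\lambda=1-d/(\tau\kappa)>0$. Substituting these bounds and (16) into (9), we find a constant $C_1$ such that

$$\sum_i\int\mu_i|c_i|\Big(\lambda\log_+\frac1{|c_i|}-C_1\Big)\le\|e\|\,\|G\|.$$

Choose $\delta>0$ with $\lambda\log(1/\delta)\ge C_1+1$. Splitting the integrals at $|c_i|=\delta$ gives

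$$S\le\|e\|\,\|G\|+(C_1+1)\sum_i\int_{\{c_i\le-\delta\}}\mu_i|c_i|.$$

As $k\to\infty$, the first term tends to zero by (i), and the second by (4). ∎

**Discussion.** The hypotheses on the density and on the order cannot be dropped, even if one asks only that the limit be a CAKKT *point*. In the next three examples,

$$x=(z,y),\qquad p=1,\qquad c(x,t)=z\,b(y,t),\qquad f=\pm z,$$

where $b$ is a polynomial and $x^*=(1,0)$ is feasible. For any sequence and any multipliers, the first component of (3) forces $|\int\mu^kb(y^k,t)\,dt|\to1$. Hence $\liminf S\ge1$, and $x^*$ is not a CAKKT point.

**Example 4.1 (Hölder densities).** Fix $a\in(0,1)$ and an integer $N$ with $(N-1)(1-a)>1$. Let

$$T=[-1,1],\qquad f=-z,\qquad b=y^{2N}-(t-y)^2.$$

With $t_k=2^{-k}$ and $h_k=t_k^{N-1}$, define

$$w(t)=1+\Big(\sum_{k\ge3}(h_k-|t-t_k|)_+\Big)^a.$$

The summands have disjoint supports, so $w$ is $a$-Hölder. For small $y>0$,

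$$\Phi(y):=\int w\,b_+^2=y^{5N}\int_{-1}^1(1-s^2)^2\,w(y+y^Ns)\,ds.$$

Write $m_k=\frac{16}{15}t_k^{5N}$. For large $k$, we have $w\ge1+(h_k/2)^a$ within distance $t_k^N$ of $t_k$, and $w=1$ on $[t_k+h_k,t_k+3h_k]$. Therefore

$$\Phi(t_k)\ge m_k\big(1+(h_k/2)^a\big),\quad\Phi(t_k+2h_k)=m_k\big(1+O(h_k/t_k)\big),\quad\Phi(2t_k)\ge2^{5N}m_k.$$

By the choice of $N$, $h_k/t_k=o(h_k^a)$. So $\Phi$ has a local minimizer $y_k\in(t_k,2t_k)$.

Put $\rho_k=1/\Phi(y_k)\to\infty$. Then $(1,y_k)$ is a local minimizer of the quadratic penalty function $-z+\frac12\rho_kz^2\Phi(y)$. These points form an AKKT sequence converging to $x^*$. The multipliers $\rho_kwc_+$ satisfy (5), and meet every requirement of Theorem 3.1(a) except that $\log w$ is not Lipschitz.

**Example 4.2 (penalties without positive order).** Let $T=[0,1]$, $f=-z$, $b=y(1-y-t)$ and $w=1$. At $x=(1,y)$, with $0<y<1/3$, take

$$\psi=(2y^3)^{-1}\mathbf 1_{(0,2y^2]},$$

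the derivative of a capped $\ell_1$ penalty. The multiplier is constant on $[1-3y,1-y)$ and zero elsewhere. On this interval, $b$ has integral $2y^3$, and $\partial_yb=1-2y-t$ has integral zero. Thus $\nabla f+G=0$. Letting $y\to0$ gives an AKKT sequence with exterior level multipliers.

**Example 4.3 (barriers of order $\kappa<d$).** Given $0<\kappa<d$, choose an integer $N\ge1$ with $\kappa+1/(2N)<d$. Let

$$T=[0,1]^d,\qquad f=z,\qquad b=-g,\qquad g=y^{2N}+t_1+\dots+t_d.$$

Take $w=1$ and $\psi(s)=\gamma|s|^{-\kappa-1}\mathbf 1_{(-1/k,0)}(s)$, with $\gamma>0$. At $x=(1,y)$, $y>0$, this gives an interior multiplier of order $\kappa$, and

$$G=-\gamma\Big(\int_{\{g<1/k\}}g^{-\kappa},\ \int_{\{g<1/k\}}2Ny^{2N-1}g^{-\kappa-1}\Big).$$

As $y\to0$, the first integral has a finite positive limit. The second tends to zero by dominated convergence, since its integrand is at most $2N(t_1+\dots+t_d)^{-\kappa-1/(2N)}$.

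Let $\gamma$ be the reciprocal of the first integral, and choose $y_k\in(0,1/k)$ so that $\|\nabla f+G\|\le1/k$. The multiplier vanishes where $c\le-1/k$, so (4) holds. Hence $(1,y_k)$ is a strictly feasible AKKT sequence converging to $x^*$.

# 5 Algorithmic consequences

An integral penalty or barrier method computes approximate stationary points of

$$f(x)+\sum_i\int w_i(t)\,\Psi_i^k(c_i(x,t))\,dt.$$

The next theorem treats several such methods, together with the safeguarded augmented Lagrangian method in $L^2(T)$ (cf. [13]).

**Theorem 5.1.** *Under Assumption A, let $w_1,\dots,w_p$ be positive Lipschitz functions on $T$, and let $\rho_k\to\infty$. Suppose that $x^k$ converges to a feasible point and that (3) holds. Write $c_i^k=c_i(x^k,\cdot)$. Then $\{x^k\}$ is a CAKKT sequence with multipliers $\{\mu^k\}$ in each of the following cases.*

(H1) Convex penalties: *$\mu_i^k=w_i\psi_i^k(c_i^k)$, where each $\psi_i^k$ is nondecreasing and vanishes on $(-\infty,0)$.*

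(H2) Bounded penalty terms: *$\mu_i^k=w_i\psi_i^k(c_i^k)$ is an exterior level multiplier, with no order required, and $\sum_i\int w_i\Psi_i^k(c_i^k)$ is bounded.*

(H3) Safeguarded augmented Lagrangian: *$\mu_i^k=w_i(\bar\mu_i^k+\rho_kc_i^k)_+$, where $\bar\mu_i^k\ge0$ is bounded in $L^2(T)$.*

(H4) Exponential penalty: *$\mu_i^k=w_i\exp(\rho_kc_i^k)$.*

(H5) Power barrier: *$c_i^k<0$ on $T$ and $\mu_i^k=\rho_k^{-1}w_i|c_i^k|^{-\kappa-1}$, with $\kappa>d$.*

*Proof.* Each $\log w_i$ is Lipschitz. Under (H1) and (H5), condition (4) is immediate, and Theorem 3.1 applies. Under (H2), use (14) with $\bar x=x^*$. Its right-hand side is bounded and $r(x^k)\to0$, so $S\to0$.

Under (H3) and (H4), set respectively

$$\hat\mu_i^k=w_i\rho_k(c_i^k)_+\qquad\text{and}\qquad\hat\mu_i^k=w_i\exp(\rho_kc_i^k)\,\mathbf 1_{\{c_i^k\ge0\}}.$$

These are exterior level multipliers of order $1$. The difference $\mu_i^k-\hat\mu_i^k$ is nonnegative and at most $w_i\bar\mu_i^k$ or $w_i$, respectively. Hence $G(x^k,\hat\mu^k)$ is bounded, and Theorem 3.2(a) gives $S(x^k,\hat\mu^k)\to0$.

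It remains to bound the contribution of the difference. Under (H3),

$$(\mu_i^k-\hat\mu_i^k)\,|c_i^k|\le w_i\Big(r(x^k)\,\bar\mu_i^k+\frac{(\bar\mu_i^k)^2}{4\rho_k}\Big).$$

Under (H4), the left-hand side is at most $w_i/\rho_k$. In both cases its integral tends to zero. ∎

**Remark 5.1.** Barriers whose order is large relative to the dimension are also used in state-constrained control, where they ensure strict feasibility [21]. The logarithmic barrier needs no theorem here, since $\mu_i^k|c_i^k|=w_i/\rho_k$. The inverse barrier has order $1$ and is not covered by (H5).

We finish with the gradient inequality announced in the introduction.

**Corollary 5.1.** *Under Assumption A, let $w_1,\dots,w_p$ be positive and Lipschitz on $T$. Let $\Psi:\mathbb R\to\mathbb R$ be convex and $C^1$, vanish on $(-\infty,0]$, and satisfy $\Psi(s)\ge s^\ell$ for some $\ell\ge1$ and all small $s>0$. Put*

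$$P(x)=\sum_i\int w_i(t)\,\Psi(c_i(x,t))\,dt.$$

*Then every zero of $P$ has a neighborhood on which $P^{1-\vartheta'}\le C\|\nabla P\|$, for some $\vartheta'\in(0,1)$.*

*Proof.* The zeros of $P$ are the feasible points. The multiplier $\mu_i=w_i\Psi'(c_i)$ is exterior of order $1$, and $\nabla P=G$. Near a feasible point, Theorem 3.2(b) gives

$$P\le S\le r^\vartheta\|\nabla P\|.$$

Suppose $r>0$. Some $c_i(x,\cdot)$ is at least $r/2$ on the intersection of $T$ with a ball, centered in $T$, of radius proportional to $r$. Since the boundary of $T$ is Lipschitz, this set has measure at least $r^d/C$. Thus $r^{\ell+d}\le CP$, and we may take $\vartheta'=\vartheta/(\ell+d)$. ∎

The corollary fails for Hölder densities: in Example 4.1, $\|\nabla P\|=2P>0$ at the points $(1,y_k)$.

It also reaches beyond definable functions. For $c=x-t$, $T=[0,1]$ and $\Psi(s)=s_+^2/2$, we have $P'''=w$ on $(0,1)$. If $w=2+t^2\sin(1/t)$, no o-minimal structure defines $P$.

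**Remark 5.2.** Corollary 5.1 remains true when the $c_i$ are only Lipschitz and subanalytic on each $X\times T$, with $\nabla P$ replaced by any limiting subgradient.

Indeed, $c_i$ is still analytic on the full cells. Take the curve $x(s)$ of Stage 4 to be two-sided, and replace $\nabla_xc_i\cdot e$ by the derivative of $c_i(x(s),t)$ at $s=0$. By dominated convergence, the left-hand side of (9) becomes the derivative of $P(x(s))$ at $0$. This equals $\chi\cdot e$ for every Fréchet subgradient $\chi$ of $P$ at $x$. The estimates then proceed as before, and pass to limiting subgradients by continuity of $P$.

In particular, consider the squared-error risk of a ReLU network with a Lipschitz subanalytic target. For every positive Lipschitz input density on $T$, it satisfies a Łojasiewicz inequality at its zeros. The inequalities of [11, 12] hold at all points, but require piecewise polynomial densities and targets.

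# 6 Final remarks

With a continuum of constraints, the weighted complementarity sum acquires a second term, which records how the relevant indices shrink. For exterior level multipliers this term has a favorable sign, up to a bounded multiple of the penalty. For interior ones it competes with the barrier, and this is the source of the threshold $d$.

The borderline order $\kappa=d$ is not decided here. The results also assume that the limit point is feasible and that the integrals are evaluated exactly. In view of Example 4.1, it would be useful to know how fast a quadrature rule must be refined for complementarity to be preserved.
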